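\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\SL}{\textup{SL}}
\newcommand{\SO}{\textup{SO}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{When can $\SL(n)$-valued fields be approximated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all $m$, $n$ and $p$ for which smooth maps, or equivalently
projection-based finite elements, are dense in the Sobolev space $W^{1,p}$ of
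$n\times n$ matrix fields with unit determinant on an $m$-dimensional cube.
Besides the topological obstruction known from compact targets there is exactly one
more. It occurs when $p\in\{2,\dots,m\}$ and the inclusion of
$\SO(n-1-\lfloor n/p\rfloor)$ into $\SO(n-1)$ is nonzero on $\pi_{p-1}$.
In particular, for $m\ge2$ density holds in $H^1$ if and only if $n\le4$, which
covers the plastic strains of three-dimensional gradient plasticity.
For $n\ge5$, every conforming method can miss the minimal Dirichlet energy by an
arbitrarily large amount. The same threshold decides whether minimizing harmonic maps
from a square into $\SL(n)$ are always smooth.
\end{abstract}

\maketitle

\section{Introduction}

Fix integers $m,n\ge2$ and an exponent $1\le p<\infty$, and let
$\Omega\coloneqq(-1,1)^m$. The matrix fields on $\Omega$ with unit determinant and
finite $p$-energy form the space
\begin{equation}\label{eq:space}
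 W^{1,p}(\Omega,\SL(n))\coloneqq
 \big\{u\in W^{1,p}(\Omega,\R^{n\times n})\;:\;\det u=1\text{ a.e.}\big\}.
\end{equation}
We ask whether every such field is a limit, in the $W^{1,p}$ norm, of smooth fields
that also have unit determinant. If not, then no finite element space that respects
the constraint can approximate all of~\eqref{eq:space}.

For a compact target manifold $N$ the answer is classical. Density holds for $p\ge m$
by a result of Schoen and Uhlenbeck~\cite{SU}. For $p<m$, Bethuel~\cite{Bethuel}
showed that it holds exactly when $\pi_{\lfloor p\rfloor}(N)=0$; see also~\cite{HL}.
Haj\l asz and Schikorra~\cite{HS} and Bousquet, Ponce and Van
Schaftingen~\cite{BPVS} discovered that for noncompact targets density can fail for a
second reason. Their examples are manifolds constructed with an infinitely long thin
neck. The article~\cite{BPVS} is the work closest to ours. It shows that for
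integer~$p$ one needs in addition an inequality between extension energies, the
\emph{trimming property}, and it verifies this inequality for manifolds with uniform
Lipschitz geometry. Lie groups with an invariant metric are of this kind. The
space~\eqref{eq:space}, however, is built on the Frobenius metric, which is not
invariant and which degenerates at infinity if $n\ge3$. Its geodesics are studied
in~\cite{RSW}, but we know of no work that decides whether it has the trimming
property.

We decide this for all $n$ and $p$, and so obtain a complete answer to the density
question (Theorem~\ref{thm:main}). Smooth maps are dense in $H^1(\Omega,\SL(n))$ for
$n\le4$, and they are not dense for $n\ge5$. For a general integer exponent the answer
is given by one homomorphism between homotopy groups of rotation groups. For large $n$
it therefore depends only on $p$ modulo~$8$.

The proof starts from the geometry of $\SL(n)$ far from the origin. Near a matrix with
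some large singular values, the group looks like a Euclidean space times a very small
copy of $\SL(k)$. Sending the large singular values to infinity shrinks this copy to a
point. For $k$ below a threshold, a sphere in the small copy can be carried all the way
to infinity with finite energy. If the sphere is contractible in $\SL(n-1)$, we contract
it far out, where this costs almost nothing. Otherwise it produces a point singularity
that no smooth map can imitate.

A general Sobolev field can be unbounded near every point, so it is not enough to
understand isolated singularities. We handle such fields by an adaptive subdivision of
the domain, and prove that after finitely many steps the field can be replaced by a
bounded one on each piece. The same subdivision shows that the point singularities
just mentioned are stable.

The question comes from finite-strain plasticity. There the plastic strain takes values
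in $\SL(3)$, and gradient models place it in the space~\eqref{eq:space}~\cite{MM}.
Jaap and Sander~\cite{JS} developed algorithms for the closest-point projection onto
$\SL(n)$ in order to discretize such fields with the projection-based finite elements
of~\cite{GHSS}. The error bounds for these elements assume enough regularity to make
the field continuous. Our theorem shows that they approximate \emph{every} field in
$H^1(\Omega,\SL(3))$, and that this is a special feature of small matrices. We do not
obtain convergence rates, and we do not treat the coupling of the plastic strain with
the deformation.

\begin{remark}[Smoothing and projecting]
The obvious attempt is to mollify $u$ and to project the result back onto $\SL(n)$.
But for $n\ge3$ and $s\ge1$ consider the loop
\begin{equation*}
 \theta\mapsto\diag\big(sI_{n-2},\,s^{-(n-2)/2}R_\theta\big)\in\SL(n),
\end{equation*}
where $R_\theta$ is the plane rotation by $\theta$. It generates $\pi_1(\SL(n))$, and
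its diameter tends to zero as $s\to\infty$. Hence no projection onto $\SL(n)$ is
continuous on a neighborhood of uniform width. Now let $s$ depend on $t$, and read the
formula as a field at the point $e^{-t}(\cos\theta,\sin\theta)$ of the unit disc. Its
Dirichlet energy is comparable to
\begin{equation*}
 \int_0^\infty\big(\dot s^2+s^{-(n-2)}\big)\,dt
 \;\ge\;2\int_0^\infty s^{-(n-2)/2}\abs{\dot s}\,dt .
\end{equation*}
For the energy to be finite, $s$ must be unbounded. The right-hand side rules this out
for $n\le4$, whereas $s=(1+t)^{2/5}$ works for $n\ge5$.
\end{remark}

\tableofcontents

\section{Reduction to the critical dimension}

For an integer $p\ge2$ we set
\begin{equation}\label{eq:rk}
 r\coloneqq\Big\lfloor\frac np\Big\rfloor+1,\qquad k\coloneqq n-r,
\end{equation}
and consider the condition
\begin{equation}\label{eq:C}\tag{C}
 \text{the inclusion $\SO(k)\to\SO(n-1)$ induces the zero map on $\pi_{p-1}$.}
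\end{equation}
The inclusion is $G\mapsto\diag(I_{r-1},G)$, and $\SO(0)$ is the trivial group.
The following is our main result.

\begin{theorem}\label{thm:main}
Let $m,n\ge2$ and $1\le p<\infty$. Then $C^\infty(\overline\Omega,\SL(n))$ is dense in
$W^{1,p}(\Omega,\SL(n))$ if and only if both of the following hold:
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $p\ge m$, or $\pi_{\lfloor p\rfloor}(\SO(n))=0$;
 \item $p\notin\{2,\dots,m\}$, or condition~\eqref{eq:C} is satisfied.
\end{enumerate}
\end{theorem}

It is enough to study the case $m=p$. To see this we quote
\cite[Theorem~2, Corollaries~1.1 and~1.2, Proposition~3.1]{BPVS}. A manifold $N$ has
the trimming property of dimension~$p$ if there is a constant $c$ such that, whenever
$u\in W^{1,p}((-1,1)^p,N)$ has smooth boundary values, these have a smooth extension
$v$ into $N$ with $\norm{\nabla v}_{L^p}\le c\norm{\nabla u}_{L^p}$.

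\begin{theorem}[Bousquet, Ponce, Van Schaftingen]\label{thm:BPVS}
Let $N$ be a connected smooth submanifold of a Euclidean space, without boundary and
closed as a subset.
\begin{enumerate}
 \item Smooth maps are dense in $W^{1,p}(\Omega,N)$ if and only if, first, $p\ge m$ or
 $\pi_{\lfloor p\rfloor}(N)=0$, and second, $p\notin\{2,\dots,m\}$ or $N$ has the
 trimming property of dimension $p$.
 \item For an integer $p\ge2$, the trimming property is equivalent to the density of
 bounded maps in $W^{1,p}((-1,1)^p,N)$, and also to the density of smooth maps there.
\end{enumerate}
\end{theorem}

By the polar decomposition, $\SO(n)$ is a deformation retract of $\SL(n)$.
Theorem~\ref{thm:main} therefore follows from two statements about the case $m=p$.
If~\eqref{eq:C} holds then bounded maps are dense
(Proposition~\ref{prop:sufficient}), and if it fails then smooth maps are not dense
(Proposition~\ref{prop:necessary}). Before proving them we evaluate the condition.

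\begin{lemma}
Condition~\eqref{eq:C} always holds for $p=3$. For $p=2$ and $p=4$ it fails exactly if
$n\ge5$, and for $p=5$ exactly if $n\in\{4,5,6\}$. For $n\ge p+3$ it fails exactly if
$p\equiv0,1,2,4\pmod 8$.
\end{lemma}

\begin{proof}
We use the known homotopy groups of the rotation groups~\cite{Steenrod,Bott}.
The group $\pi_2(\SO(k))$ is always trivial. The map on $\pi_1$ is nonzero exactly if
$k\ge2$, and the map on $\pi_3$ exactly if $k\ge3$. For $p=2$ and $p=4$, respectively,
this means $n\ge5$.

Let $p=5$. The group $\pi_4(\SO(n-1))$ is nonzero only for $n=4,5,6$, and then
$k=3,3,4$. In the first two cases the map is injective on $\pi_4(\SO(3))\neq0$, and in
the third it is surjective.

Finally, $n\ge p+3$ implies $k\ge p$. The map is then a surjection onto the stable group
$\pi_{p-1}(\SO)$, which is nonzero exactly if $p-1\equiv0,1,3,7\pmod8$.
\end{proof}

Since $\pi_1(\SO(n))\ne0$ and $\pi_2(\SO(n))=0$, we obtain the cases of most practical
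interest.

\begin{corollary}
For every $m\ge2$, smooth maps are dense in $H^1(\Omega,\SL(n))$ if and only if
$n\le4$. For $m\in\{2,3\}$ and $p\ne2$, they are dense in $W^{1,p}(\Omega,\SL(n))$ if
and only if $p>2$.
\end{corollary}

\section{The structure of $\SL(n)$ far from the origin}
\label{sec:structure}

In this section and the next two, $p\ge2$ is an integer and all domains have
dimension~$p$. The \emph{energy} $\int\abs{\nabla u}^p$ is then invariant under scaling
of the domain. We write $\abs{\cdot}$ for the Frobenius norm and
$\sigma_1(X)\ge\dots\ge\sigma_n(X)$ for the singular values of $X$. The symbol
$\lesssim$ hides a factor that depends only on $n$ and $p$. The numbers~\eqref{eq:rk}
satisfy $(r-1)p\le n<rp$, which we use in the form
\begin{equation}\label{eq:threshold}
 (r-1)(p-1)\le k+1
 \qquad\text{and}\qquad
 k<r(p-1).
\end{equation}

\subsection{Block coordinates}

The constraint limits how small the singular values can be.

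\begin{lemma}\label{lem:singular}
Every $X\in\SL(n)$ satisfies $\abs X\ge\sigma_1(X)\ge1$, and
\begin{equation*}
 \sigma_{n-1}(X)\ge\abs X^{-(n-2)/2},\qquad \sigma_r(X)\ge\abs X^{-1/(p-1)}.
\end{equation*}
\end{lemma}

\begin{proof}
For each $j$ we have $1=\sigma_1\cdots\sigma_n\le\abs X^{j-1}\sigma_j^{n-j+1}$. Take
$j=1$, $j=n-1$ and $j=r$, and use the first inequality of~\eqref{eq:threshold}.
\end{proof}

Multiplication by elements of $\SO(n)$ from either side is an isometry of
$\R^{n\times n}$ that preserves $\SL(n)$. To describe $\SL(n)$ near a given point we may
therefore assume that this point is $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$. Fix
$1\le j\le n-1$, and let $\mathcal B\subset\R^{n\times n}$ be the closed ball of radius
$\sigma_j/2$ around $\Sigma$. For
$Y=\begin{psmallmatrix}A&B\\C&D\end{psmallmatrix}\in\mathcal B$ with
$A\in\R^{j\times j}$, and for $G\in\SL(n-j)$, define
\begin{gather*}
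 Z(Y)\coloneqq D-CA^{-1}B,\qquad
 \eps(Y)\coloneqq(\det A)^{-1/(n-j)},\qquad \eps_0\coloneqq\eps(\Sigma),\\
 \Phi(Y,G)\coloneqq\begin{pmatrix}A&B\\C&CA^{-1}B+\eps(Y)G\end{pmatrix}.
\end{gather*}

\begin{lemma}\label{lem:block}
These maps are well defined and smooth, $\Phi$ takes values in $\SL(n)$, and on
$\mathcal B$ we have
\begin{equation}\label{eq:block}
 \eps_0\lesssim\eps\lesssim\eps_0\le\sigma_j,\qquad
 \abs{\nabla\eps}\lesssim\frac{\eps_0}{\sigma_j},\qquad
 \abs Z\lesssim\sigma_j,\qquad \abs{\nabla Z}\lesssim1 .
\end{equation}
If $Y\in\mathcal B\cap\SL(n)$, then $G\coloneqq Z(Y)/\eps(Y)$ is in $\SL(n-j)$, and
$Y=\Phi(Y,G)$.
\end{lemma}

\begin{proof}
Write $A=\diag(\sigma_1,\dots,\sigma_j)(I+E)$. Then $\abs E\le\frac12$, and hence
$2^{-j}\le\det(I+E)\le2^j$ and $\abs{A^{-1}}\lesssim1/\sigma_j$. Moreover,
$\eps_0^{n-j}=\sigma_{j+1}\cdots\sigma_n\le\sigma_j^{n-j}$ and
$\abs B,\abs C,\abs D\lesssim\sigma_j$. The bounds~\eqref{eq:block} now follow from
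$d\log\det A=\operatorname{tr}(A^{-1}dA)$ and $d(A^{-1})=-A^{-1}(dA)A^{-1}$. The other
assertions follow from $\det Y=\det A\,\det Z(Y)$.
\end{proof}

The choice $j=n-1$ gives local retractions with a uniform Lipschitz constant.

\begin{lemma}\label{lem:retraction}
For each $X\in\SL(n)$ there is a map $\Pi_X:\R^{n\times n}\to\SL(n)$ with bounded range
and Lipschitz constant $\lesssim1$ that fixes all $Y\in\SL(n)$ with
$\abs{Y-X}\le\frac12\sigma_{n-1}(X)$.
\end{lemma}

\begin{proof}
Assume $X=\Sigma$ and take $j=n-1$. Compose the closest-point projection onto the ball
$\mathcal B$ with $Y\mapsto\Phi(Y,1)$, whose derivative is bounded by~\eqref{eq:block}.
\end{proof}

\subsection{Contracting spheres at infinity}

A \emph{box} is a product $Q\subset\R^p$ of closed intervals whose lengths differ by a
factor of at most~$3$. We write $\ell(Q)$ for the $p$-th root of its volume. After
scaling, all boxes are uniformly bi-Lipschitz equivalent to the unit ball. Since
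$\partial Q$ has dimension $p-1$, Morrey's inequality provides a constant $M=M(p)\ge1$
such that each $f\in W^{1,p}(\partial Q,\R^{n\times n})$ is continuous, with
\begin{equation}\label{eq:morrey}
 \diam f(\partial Q)\le M\Big(\ell(Q)\int_{\partial Q}\abs{\nabla f}^p\Big)^{1/p}.
\end{equation}

The next result extends boundary values that may be far too large for
Lemma~\ref{lem:retraction}. We have no bound on the energy of the null-homotopies that
condition~\eqref{eq:C} provides. The construction does not need one, because it uses
them at an arbitrarily small scale.

\begin{proposition}\label{prop:filling}
Let $n\ge3$, and assume~\eqref{eq:C}. Let $Q$ be a box,
$f\in W^{1,p}(\partial Q,\SL(n))$, and $\nu\coloneqq\abs X$ for some value $X$ of $f$.
Suppose that $\delta>0$ satisfies
\begin{equation*}
 \ell(Q)\int_{\partial Q}\abs{\nabla f}^p\le\delta^p
 \qquad\text{and}\qquad
 \nu\delta^{p-1}\le(2M)^{1-p}.
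\end{equation*}
Then $f$ has a bounded extension $v\in W^{1,p}(Q,\SL(n))$ with
$\int_Q\abs{\nabla v}^p\lesssim\nu\delta^{p-1}$.
\end{proposition}

\begin{proof}
Note that $k\ge1$. We may assume that $X=\Sigma$. By~\eqref{eq:morrey} and
Lemma~\ref{lem:singular},
\begin{equation*}
 \abs{f-\Sigma}\le M\delta\le\tfrac12\nu^{-1/(p-1)}\le\tfrac12\sigma_r .
\end{equation*}
We replace $Q$ by the unit ball, with boundary $S$, so that
$\norm{\nabla f}_{L^p(S)}\lesssim\delta$. Lemma~\ref{lem:block} with $j=r$ gives
$f=\Phi(f,G)$, where $G\coloneqq Z(f)/\eps(f):S\to\SL(k)$ satisfies
\begin{equation}\label{eq:G}
 \eps_0\abs G\lesssim\sigma_r,\qquad \eps_0\abs{\nabla G}\lesssim\abs{\nabla f}.
\end{equation}

The extension consists of homotopies placed on successive annuli. In the coordinates
$x=e^{-t}\theta$, $\theta\in S$, the energy is
$\iint(\abs{\partial_tv}^2+\abs{\nabla_\theta v}^2)^{p/2}\,d\theta\,dt$. Suppose that a
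homotopy $F:[s_0,s_1]\times S\to\SL(n)$ satisfies
\begin{equation*}
 \abs{\partial_sF}\le\Lambda,\qquad\norm{\nabla_\theta F(s)}_{L^p(S)}\le\Lambda w(s)
\end{equation*}
with a continuous $w>0$. The substitution $dt=\pm ds/w(s)$ then turns $F$ into a map on
an annulus with energy
\begin{equation}\label{eq:cost}
 \lesssim\Lambda^p\int_{s_0}^{s_1}w(s)^{p-1}\,ds .
\end{equation}
In the first three of the following steps, \eqref{eq:block} and~\eqref{eq:G} allow us
to take $\Lambda\lesssim1$.

\emph{Step 1: Passing to block diagonal form.} Let
$F(s)\coloneqq\Phi\big(f+\frac s\delta(\Sigma-f),G\big)$ for $0\le s\le\delta$. We can
take $w=\delta$, and the energy is $\lesssim\delta^p\le\nu\delta^{p-1}$. The homotopy
ends at $\diag(\sigma_1,\dots,\sigma_r,\eps_0G)$.

In the next three steps $F(s)=\diag(a_1(s),\dots,a_r(s),\eta(s)G)$, where
$\eta\coloneqq(a_1\cdots a_r)^{-1/k}$. We only specify the scalars $a_i$.

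\emph{Step 2: Equalizing the leading entries.} Let
$a_i(s)\coloneqq\sigma_i+\frac s\nu(\nu-\sigma_i)$ for $0\le s\le\nu$. Then
$0\le a_i'\le1$, $\eta\le\eps_0$ and $\abs{\eta'}\lesssim\eps_0/\sigma_r$. With
$w=\delta$ the energy is $\lesssim\nu\delta^{p-1}$.

\emph{Step 3: Moving outwards.} Let $a_i(s)\coloneqq s$ for $\nu\le s\le R$, where $R$
is chosen below. Now $\eta\le\eps_0(s/\nu)^{-r/k}$ and
$\abs{\eta'}\lesssim\eps_0/\sigma_r$, so we can take $w=\delta(s/\nu)^{-r/k}$.
By~\eqref{eq:threshold} we have $r(p-1)/k>1$. The energy is therefore
$\lesssim\nu\delta^{p-1}$, uniformly in $R$.

\emph{Step 4: Enlarging the small block.} Set $\tau\coloneqq R^{-1/(n-1)}$. If $r=1$ we
skip this step. Otherwise keep $a_1=R$, and let $a_2=\dots=a_r=s$ decrease from $R$ to
$\tau$. Then $\eta(s)=(Rs^{r-1})^{-1/k}$ satisfies $\eta(s)\le\eta(\tau)=\tau\le s$, and
so $\abs{\eta'}\lesssim1$. Hence~\eqref{eq:cost} applies with $w=\eta$ and with a
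$\Lambda$ that depends on $G$ but not on $R$. The function $s\,\eta(s)^{p-1}$ is a
multiple of a power of $s$, so it is largest at an endpoint. This gives
\begin{equation*}
 \int_\tau^R\eta^{p-1}\,ds
 \le\log\frac R\tau\cdot\max\big\{\tau^p,\,R^{1-r(p-1)/k}\big\}
 \longrightarrow0\qquad(R\to\infty).
\end{equation*}

\emph{Step 5: Closing the hole.} We have reached $\diag(R,\tau G')$, where
$G'\coloneqq\diag(I_{r-1},G)$. By~\eqref{eq:C}, the map $G'$ is null-homotopic in
$\SL(n-1)$. It therefore has a continuous $W^{1,p}$ extension $\widehat G$ from the
unit ball to $\SL(n-1)$. Indeed, one can join $G'$ to a uniformly close smooth map by
linear interpolation and normalization of the determinant, and then use a smooth
null-homotopy. We fill the remaining ball with a scaled copy of
$\diag(R,\tau\widehat G)$. Its energy is $\tau^p\int\abs{\nabla\widehat G}^p$, and
$\widehat G$ does not depend on $R$.

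It remains to choose $R$ so large that Steps 4 and 5 together cost at most
$\nu\delta^{p-1}$.
\end{proof}

\section{Adaptive subdivision}
\label{sec:subdivision}

Modifying a map inside the cells of a well-chosen grid is a standard approach to density
problems~\cite{Bethuel}. In our situation the cost of a cell depends on the size of
$u$, and we adapt the cells to the field.

\subsection{A tree of boxes}

Let $U\subset\R^p$ be an open cube and $u\in W^{1,p}(U,\SL(n))$. Fix Borel
representatives of $u$ and $\nabla u$. Choose smooth $\R^{n\times n}$-valued maps that
converge to $u$ in $W^{1,p}$ so fast that, on almost every hyperplane normal to a
coordinate axis, they and their gradients converge to $u$ and $\nabla u$ in $L^p$. We
call these hyperplanes \emph{admissible}, and likewise the boxes in $U$ whose faces lie
in them. On the boundary of an admissible box the smooth maps converge uniformly. Hence
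the trace of $u$ there is continuous and $\SL(n)$-valued, and the traces for different
boxes agree wherever the boundaries meet. For an admissible box define
\begin{equation*}
 \mu(Q)\coloneqq\int_Q\abs{\nabla u}^p,\qquad
 \delta(Q)^p\coloneqq\ell(Q)\int_{\partial Q}\abs{\nabla u}^p,\qquad
 \nu(Q)\coloneqq\min_{\partial Q}\abs u,
\end{equation*}
and let $X_Q\in u(\partial Q)$ be a value with $\abs{X_Q}=\nu(Q)$.

An admissible box $Q$ is split into two \emph{children} as follows. Suppose that its
longest side has length $L$ and direction $x_i$. For $t$ in the middle third of that
side, let $\varphi(t)$ be the integral of $\abs{\nabla u}^p$ over $Q\cap\{x_i=t\}$. Let
$\lambda$ be a median of $\varphi$, so that both $\{\varphi\le\lambda\}$ and
$\{\varphi\ge\lambda\}$ have measure at least $L/6$. We cut $Q$ along an admissible
hyperplane $\{x_i=t_Q\}$ with $\varphi(t_Q)\le\lambda$. The children are again
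admissible boxes, and each has at most $\frac23$ of the volume of $Q$.

Starting from an admissible cube $Q_0$ and repeating this, we obtain an infinite binary
tree. A \emph{chain} is an infinite sequence $Q_0\supset Q_1\supset\cdots$ in which each
box is a child of its predecessor. Along a chain we write $\mu_i$, $\delta_i$ and $\nu_i$
for the quantities belonging to $Q_i$.

\begin{lemma}\label{lem:chain}
There is a constant $K_1=K_1(p)$ such that along every chain
\begin{equation*}
 S_i\coloneqq\sum_{j\ge i}\delta_j^p\le K_1\big(\delta_i^p+\mu_i\big)
 \qquad\text{for all }i\ge0 .
\end{equation*}
\end{lemma}

\begin{proof}
With the notation above, put $e(Q)\coloneqq\ell(Q)\varphi(t_Q)\le L\lambda$, and let
$\vartheta\coloneqq(2/3)^{1/p}$. Choose an integer $d$ with $3\vartheta^d\le\frac1{12}$.
A box $Q'$ that lies $d$ generations below $Q$ has sides of length at most
$3\ell(Q')\le L/12$. The set of all $t$ with $\varphi(t)\ge\lambda$ whose hyperplane
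misses $Q'$ therefore has measure at least $L/12$. This shows
$e(Q)\le12(\mu(Q)-\mu(Q'))$. Along a chain these differences telescope, and we get
$\sum_{j\ge i}e(Q_j)\le12d\,\mu_i$.

The boundary of a child is contained in the union of the cut and the boundary of its
parent. Hence $\delta_{j+1}^p\le\vartheta\big(\delta_j^p+e(Q_j)\big)$. Summing over
$i\le j<J$ yields $(1-\vartheta)\sum_{j=i}^J\delta_j^p\le\delta_i^p+12d\,\mu_i$ for
every $J$.
\end{proof}

\subsection{Termination}

We will stop subdividing as soon as one of the two constructions of
Section~\ref{sec:structure} can be used on a box at a cost comparable to its energy. Set
\begin{equation*}
 \alpha\coloneqq\frac{n-2}2,\qquad\beta\coloneqq\alpha p+1,\qquad K\coloneqq2K_1M\beta .
\end{equation*}

\begin{definition}
A box $Q$ of the tree is called \emph{flat} if $M\delta(Q)\le\frac12\nu(Q)^{-\alpha}$,
and \emph{thin} if $\nu(Q)\delta(Q)^{p-1}\le K\mu(Q)$.
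\end{definition}

The following lemma is the central step. Its proof is related to Widman's hole-filling
technique~\cite{Widman}, but the energy decays as a power of the size of $u$ and not of
the radius.

\begin{lemma}\label{lem:stop}
Every chain contains infinitely many boxes that are flat or thin.
\end{lemma}

\begin{proof}
Suppose that for all large $i$ the box $Q_i$ is neither flat nor thin.
Lemma~\ref{lem:chain} implies $\delta_i\to0$, so that $\delta_i\le\nu_i/K$ for large
$i$. As $Q_i$ is not thin, the same lemma gives
\begin{equation*}
 S_i\le\frac{2K_1}K\,\nu_i\delta_i^{p-1}=\frac{\nu_i\delta_i^{p-1}}{M\beta}.
\end{equation*}
Consequently,
\begin{equation*}
 S_{i+1}=S_i-\delta_i^p\le S_i\Big(1-\beta\frac{M\delta_i}{\nu_i}\Big)
 \le S_i\exp\Big(-\beta\frac{M\delta_i}{\nu_i}\Big).
\end{equation*}
On the other hand $\partial Q_{i+1}$ meets $\partial Q_i$, and therefore
by~\eqref{eq:morrey}
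\begin{equation*}
 \nu_{i+1}\le\nu_i+M\delta_i\le\nu_i\exp\Big(\frac{M\delta_i}{\nu_i}\Big).
\end{equation*}
Thus $S_i\nu_i^\beta$ is eventually nonincreasing. As $Q_i$ is not flat, we have
\begin{equation}\label{eq:notflat}
 S_i\ge\delta_i^p>(2M)^{-p}\nu_i^{-\alpha p},
\end{equation}
and hence $S_i\nu_i^\beta>(2M)^{-p}\nu_i$. So the $\nu_i$ are bounded. But
then~\eqref{eq:notflat} contradicts $\delta_i\to0$.
\end{proof}

\section{Density and non-density in the critical dimension}

\subsection{Constructing bounded approximations}

Any field on $(-1,1)^p$ extends by reflection to a larger cube $U$, in which almost every
cube $[-a,a]^p$ is admissible. The next result therefore shows that~\eqref{eq:C} implies
the density of bounded maps.

\begin{proposition}\label{prop:sufficient}
Assume~\eqref{eq:C}. Let $u\in W^{1,p}(U,\SL(n))$, and let $Q_0\subset U$ be an
admissible cube. Then there are bounded maps $v_j\in W^{1,p}(Q_0,\SL(n))$ with the same
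trace as $u$ such that $v_j\to u$ in $W^{1,p}(Q_0)$.
\end{proposition}

\begin{proof}
Let $j$ be so large that $K\mu(Q)\le(2M)^{1-p}$ for all boxes of generation at least $j$.
On each chain, mark the first box of generation at least $j$ that is flat or thin.
Such a box exists by Lemma~\ref{lem:stop}. By K\H onig's lemma there are only finitely
many marked boxes, and they tile $Q_0$.

On a marked flat box put $v_j\coloneqq\Pi_{X_Q}\circ u$. By~\eqref{eq:morrey} and
Lemmas~\ref{lem:singular} and~\ref{lem:retraction}, this does not change the trace.
Every other marked box is thin, has $\delta(Q)>0$, and satisfies
\begin{equation*}
 \nu(Q)\delta(Q)^{p-1}\le K\mu(Q)\le(2M)^{1-p}.
\end{equation*}
For $n=2$ this inequality would make it flat, so $n\ge3$. On such a box let $v_j$ be the
extension of $u|_{\partial Q}$ given by Proposition~\ref{prop:filling}. Altogether we
obtain a bounded map $v_j\in W^{1,p}(Q_0,\SL(n))$ with the trace of $u$.

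Let $E_j$ be the union of the marked boxes that are not flat and of the set
$\{v_j\ne u\}$. Outside of $E_j$ the gradients of $v_j$ and $u$ agree almost everywhere.
On flat boxes $\abs{\nabla v_j}\lesssim\abs{\nabla u}$ holds pointwise, and on the others
$v_j$ has energy $\lesssim\mu(Q)$. Hence
\begin{equation}\label{eq:error}
 \int_{Q_0}\abs{\nabla v_j-\nabla u}^p\lesssim\int_{E_j}\abs{\nabla u}^p .
\end{equation}

Now let $x$ be a Lebesgue point of $u$ that is not on the boundary of any box of the
tree, and let $(Q_i)$ be the chain that contains it. By~\eqref{eq:morrey} and the trace
and Poincar\'e inequalities, the distance from $X_{Q_i}$ to the mean of $u$ over $Q_i$ is
$\lesssim\delta_i+\mu_i^{1/p}\to0$. It follows that $X_{Q_i}\to u(x)$. For all large
$i$, the box $Q_i$ is therefore flat and $\Pi_{X_{Q_i}}$ fixes $u(x)$. This means that
$x\notin E_j$ for all large $j$. By dominated convergence the right-hand side
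of~\eqref{eq:error} tends to zero. As $v_j-u$ has zero trace, the Poincar\'e inequality
completes the proof.
\end{proof}

\subsection{An invariant of small spheres}

For the converse we need an invariant that sees the homotopy of $\SO(n-1)$, even for
spheres that are contractible in $\SL(n)$. For unit vectors $a,b\in\R^n$ and
$X\in\SL(n)$ define
\begin{align*}
 W_{a,b}&\coloneqq\big\{Y\in\SL(n)\;:\;a^TYb>0\big\},\\
 \mathcal P(X)&\coloneqq\big\{(a,b)\;:\;\abs a=\abs b=1,\ a^TXb\ge\tfrac12\big\}.
\end{align*}
Let $Q$ be a box, and let $f:\partial Q\to\SL(n)$ be continuous with
$\diam f(\partial Q)\le\frac14$. If $X$ is a value of $f$ and $(a,b)\in\mathcal P(X)$,
then $f$ maps into $W_{a,b}$. We call $f$ \emph{neutral} if it is null-homotopic in
$W_{a,b}$.

\begin{lemma}\label{lem:neutral}
Neutrality does not depend on the choice of $X$ and $(a,b)$.
\end{lemma}

\begin{proof}
Fix $X$, and let $(a_t,b_t)$ be a path in $\mathcal P(X)$. Lift it to paths $U_t,V_t$ in
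$\SO(n)$ with $U_te_1=a_t$ and $V_te_1=b_t$. The map $Y\mapsto U_t^TYV_t$ is a
homeomorphism from $W_{a_t,b_t}$ to $W_{e_1,e_1}$, and $U_t^TfV_t$ is a homotopy in
$W_{e_1,e_1}$. So neutrality is constant along the path.

Let $a_*,b_*$ be unit vectors with $Xb_*=\sigma_1(X)a_*$. Any $(a,b)\in\mathcal P(X)$
can be joined to $\pm(a_*,b_*)$ without decreasing $a^TXb$. First turn $a$ into
$Xb/\abs{Xb}$. Then turn $b$ along a great circle into the closer one of $\pm b_*$,
keeping $a=Xb/\abs{Xb}$. As $W_{-a_*,-b_*}=W_{a_*,b_*}$, the choice of the pair is
irrelevant. Finally, any other value $X'$ of $f$ satisfies
$a_*^TX'b_*\ge\sigma_1(X)-\frac14\ge\frac34$, so $\mathcal P(X)$ and $\mathcal P(X')$
intersect.
\end{proof}

The next lemma is in the spirit of White's homotopy invariants for Sobolev
maps~\cite{White}. Its constant does not depend on the size of the map.

\begin{lemma}\label{lem:small}
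Let $v$ be a smooth map from a neighborhood of a cube $Q_0$ to $\SL(n)$, and let $\delta$
and $\mu$ be computed from $v$. If
\begin{equation}\label{eq:small}
 K_1\big(\delta(Q_0)^p+\mu(Q_0)\big)<(4M)^{-p},
\end{equation}
then $v|_{\partial Q_0}$ is neutral.
\end{lemma}

\begin{proof}
Build the tree of Section~\ref{sec:subdivision} for $v$, taking all hyperplanes as
admissible. By Lemma~\ref{lem:chain} and~\eqref{eq:morrey}, every box $Q$ of the tree has
$\diam v(\partial Q)\le\frac14$. Suppose that $v$ is neutral on the boundaries of both
children of $Q$. Pick a point $y\in\partial Q$ on the cut, and a pair
$(a,b)\in\mathcal P(v(y))$. By Lemma~\ref{lem:neutral}, the boundary values on each child
extend to a continuous map from that child to $W_{a,b}$. The two extensions together show
that $v|_{\partial Q}$ is neutral.

If $v|_{\partial Q_0}$ were not neutral, there would hence be a chain on which no
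$v|_{\partial Q_i}$ is neutral. But $v$ is continuous, so $\diam v(Q_i)\le\frac14$ for
large $i$. Then $v|_{Q_i}$ itself is a null-homotopy of the required kind.
\end{proof}

\subsection{Fields that cannot be approximated}

Like the examples in~\cite{HS,BPVS}, the following field escapes to infinity at a
logarithmic rate.

\begin{proposition}\label{prop:necessary}
If~\eqref{eq:C} fails, then smooth maps are not dense in $W^{1,p}((-1,1)^p,\SL(n))$.
\end{proposition}

\begin{proof}
Choose a smooth $G:S^{p-1}\to\SO(k)$ such that $\diag(I_{r-1},G)$ is not null-homotopic
in $\SO(n-1)$. By~\eqref{eq:threshold} there is a number $\gamma$ with
$\frac k{pr}<\gamma<\frac{p-1}p$. Define
\begin{equation*}
 u(x)\coloneqq\diag\big(t^\gamma I_r,\;t^{-\gamma r/k}\,G(x/\abs x)\big),
 \qquad t\coloneqq1+\log\frac p{\abs x}\ge1 .
\end{equation*}
Then $\det u=1$, and
\begin{equation}\label{eq:gradient}
 \abs x\,\abs{\nabla u(x)}\le c\big(t^{\gamma-1}+t^{-\gamma r/k}\big)
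\end{equation}
for some constant $c$. The $p$-th power of the right-hand side is integrable over
$t\ge1$. Hence $u\in W^{1,p}$.

Suppose that smooth $\SL(n)$-valued maps $v_j$ converge to $u$ in $W^{1,p}$. After passing
to a subsequence, on the boundary of almost every cube $Q_0=[-a,a]^p$ we have
$\nabla v_j\to\nabla u$ in $L^p$ and $v_j\to u$ uniformly. By~\eqref{eq:gradient} we can
take such a cube so small that $u$ satisfies~\eqref{eq:small}. For large $j$ so does
$v_j$, and $v_j|_{\partial Q_0}$ is neutral.

The upper left entry of $u$ is at least $1$. For large $j$ we may therefore test the
neutrality of $v_j$ with the pair $(e_1,e_1)$. Moreover, $v_j|_{\partial Q_0}$ is then
homotopic to $u|_{\partial Q_0}$ in the open subset $W_{e_1,e_1}$ of $\SL(n)$. Thus
$u|_{\partial Q_0}$ is null-homotopic in $W_{e_1,e_1}$.

For $Y\in W_{e_1,e_1}$, the Schur complement of the upper left entry has determinant
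$1/Y_{11}>0$. Its orthogonal polar factor defines a continuous map
$W_{e_1,e_1}\to\SO(n-1)$. This map sends $u(x)$ to $\diag(I_{r-1},G(x/\abs x))$, which is
not null-homotopic on $\partial Q_0$. We have reached a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
By \cite[Theorem~3]{BPVSweak}, for $p\in\{2,\dots,m\}$ the trimming property is necessary
even for weak sequential approximation by bounded maps. If condition~\textup{(ii)} of
Theorem~\ref{thm:main} fails, some fields are therefore not even weak limits of sequences
of smooth ones.
\end{remark}

\section{Finite elements and harmonic maps}

\subsection{Projection-based finite elements}

We return to general $m$ and $p$. Let $\Pi$ be the closest-point projection onto
$\SL(n)$, on an open neighborhood $\mathcal U$ of $\SL(n)$ where it is single-valued and
smooth. Consider shape-regular simplicial grids of $\Omega$ with mesh size $h\to0$.
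Following~\cite{GHSS}, let $V_h$ consist of all maps $\Pi\circ w$, where
$w:\overline\Omega\to\mathcal U$ is a Lagrange finite element function of a fixed order
with nodal values in $\SL(n)$.

\begin{theorem}
The following are equivalent:
\begin{enumerate}
 \item Conditions \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main} hold.
 \item $\inf_{v\in V_h}\norm{u-v}_{W^{1,p}}\to0$ for every $u\in W^{1,p}(\Omega,\SL(n))$.
 \item $\inf_{V_h}J\to\inf J$ for every continuous $J:W^{1,p}(\Omega,\SL(n))\to\R$.
\end{enumerate}
If they fail, then no family of sets of $\SL(n)$-valued Lipschitz maps has
property~\textup{(2)}.
\end{theorem}

\begin{proof}
The Lagrange interpolants of a smooth $\SL(n)$-valued map converge to it in
$W^{1,\infty}$, and so do their projections. Hence (1) implies~(2). Conversely,
mollifying and projecting shows that every Lipschitz map, in particular every element of
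$V_h$, is a $W^{1,p}$ limit of smooth maps. So (2) implies~(1), for any family of
Lipschitz maps. Clearly (2) implies~(3), and the functionals
$J=\norm{\,\cdot-u}_{W^{1,p}}$ give the converse.
\end{proof}

In particular, all three statements are true for $m=n=3$ and every $p\ge2$.

\subsection{The Dirichlet problem in the plane}

The threshold between $n=4$ and $n=5$ is already visible in the standard model problem.
Let $m=p=2$, and let $g:\partial\Omega\to\SL(n)$ be Lipschitz continuous. Write $H^1_g$
for the set of maps in $H^1(\Omega,\SL(n))$ with trace $g$. If this set is not empty, then
by the direct method it contains a minimizer of
$\mathcal E(u)\coloneqq\int_\Omega\abs{\nabla u}^2$. Morrey~\cite{Morrey} proved that such
minimizers are smooth if the target has uniformly bi-Lipschitz charts. For $n\ge3$,
$\SL(n)$ does not have such charts.

\begin{theorem}\label{thm:dirichlet}\mbox{}
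\begin{enumerate}
 \item If $n\le4$, then Lipschitz maps are dense in $H^1_g$, and every minimizer is smooth
 in $\Omega$.
 \item If $n\ge5$, then there is a constant $c_n$ with the following property. For every
 $T>0$ there is a null-homotopic Lipschitz map $g:\partial\Omega\to\SO(n)$ such that
 $\min_{H^1_g}\mathcal E\le c_n$, but $\mathcal E(v)\ge T$ for all $v\in H^1_g$ that are
 continuous in $\Omega$. For $T>c_n$, every minimizer is thus discontinuous in $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(1)}]
Let $u\in H^1_g$. Extending $u$ by $g(x/\abs x_\infty)$ and shrinking slightly, we may
assume that it is Lipschitz outside a smaller square. Apply
Proposition~\ref{prop:sufficient} on an admissible square $Q_0$ between that one and
$\Omega$. This yields approximations that are bounded, and Lipschitz outside $Q_0$.
Mollify them near $Q_0$, using a cutoff function, and apply $\Pi$. For bounded maps in the
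critical dimension this procedure converges in $H^1$; see \cite{SU} and
\cite[Proposition~3.2]{BPVS}. The first assertion follows.

Now let $u$ be a minimizer. Let $D_y(t)\subset\Omega$ be the disc of radius $e^{-t}$ around
$y$, let $\mu_y(t)$ be the energy of $u$ in it, and let $a_y(t)$ be the mean of $u$ on its
boundary. Put $\delta_y^2\coloneqq-\mu_y'$. For almost every $t$ we have
$\abs{a_y'}\le\delta_y$, and $\abs{u-a_y}\le2\delta_y$ on $\partial D_y(t)$.

Fix $x\in\Omega$. We claim that $\delta_x(1+\abs{a_x})$ is not essentially bounded from
below by any $c>0$ as $t\to\infty$. Otherwise the derivative of $\log(1+\abs{a_x})$ would
be bounded by the integrable function $\delta_x^2/c$. Then $a_x$ would be bounded and
$\delta_x$ would be bounded away from zero, which is impossible.

For $n\le4$, Lemma~\ref{lem:singular} gives $\sigma_{n-1}(X)\ge1/\abs X$. For any
$0<\kappa<\frac18$ we can therefore find a $t_0$ and a value $X$ of $u$ on
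$\partial D_x(t_0)$ such that $\delta_x(t_0)\le\kappa\sigma$, where
$\sigma\coloneqq\sigma_{n-1}(X)$. We compare $u$ on a disc with $\Pi_X$ applied to the
harmonic extension of its boundary values. This shows that
\begin{equation}\label{eq:comparison}
 \mu_y(t)\lesssim\delta_y(t)^2
 \qquad\text{whenever }\abs{u-X}\le\sigma/2\text{ on }\partial D_y(t).
\end{equation}
In particular $\mu_x(t_0)\lesssim\kappa^2\sigma^2$. Let $t_1\coloneqq t_0+\log2$ and
$y\in D_x(t_1)$. Then $\mu_y(t_1)\lesssim\kappa^2\sigma^2$, and the trace and Poincar\'e
inequalities give $\abs{a_y(t_1)-X}\lesssim\kappa\sigma$.

Let $[t_1,t_2)$ be the largest interval on which $\abs{a_y-X}<\sigma/4$. On it we have
$\mu_y\lesssim\delta_y^2=-\mu_y'$. Where $\delta_y\le\sigma/8$ this
is~\eqref{eq:comparison}, and elsewhere it follows from $\mu_y\lesssim\sigma^2$. Hence
$\mu_y$ decays exponentially there, at a rate that depends only on $n$. The
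Cauchy--Schwarz inequality on intervals of unit length now yields
\begin{equation*}
 \int_{t_1}^{t_2}\abs{a_y'}\,dt\lesssim\mu_y(t_1)^{1/2}\lesssim\kappa\sigma .
\end{equation*}
For small $\kappa$ this forces $t_2=\infty$. By Morrey's Dirichlet growth theorem $u$ is
H\"older continuous near $x$, and continuous weakly harmonic maps are
smooth~\cite{Helein}.
\end{proof}

\begin{proof}[Proof of \textup{(2)}]
Let $D^+$ be the closed upper half of the unit disc, and $z\coloneqq(0,\frac12)$. Choose a
locally Lipschitz map $\omega:D^+\setminus\{z\}\to\SO(2)$ that equals $I_2$ on the circular
arc, and equals the rotation by the polar angle of $x-z$ for $\abs{x-z}\le\frac14$. On the
diameter, $\omega$ is then a loop of degree one. Define
\begin{equation*}
 w\coloneqq\diag\big(sI_{n-2},\,s^{-(n-2)/2}\omega\big),\qquad
 s(x)\coloneqq\max\Big\{1,\log\frac e{4\abs{x-z}}\Big\}^{2/5}.
\end{equation*}
Since $t^{-6/5}+t^{-2(n-2)/5}$ is integrable at infinity, $w$ has finite energy.

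For $\lambda<\frac14$, place two copies of $w$, scaled to radius $\lambda$, on the bottom
edge of $\Omega$. Center them at $(\pm\frac12,-1)$, and reflect one of them. Extend by $I_n$
to all of $\Omega$, and call the trace $g$. It is a Lipschitz loop of degree zero in
$\SO(2)\subset\SO(n)$. The energy $c_n$ of this field does not depend on $\lambda$.

Now let $v\in H^1_g$ be continuous in $\Omega$. We first show that $v$ converges to $g$
uniformly along some sequence of horizontal lines that approach the bottom edge. Let $E(y)$
be the energy of $v$ in the strip of height $y$ above that edge. On some horizontal line in
the strip we have $\norm{\partial_1v}_{L^2}^2\le E(y)/y$ and
$\norm{v-g}_{L^2}^2\le yE(y)$. As $E(y)\to0$, the claim follows from the one-dimensional
inequality $\norm\cdot_{L^\infty}^2\lesssim\norm\cdot_{L^2}\norm\cdot_{H^1}$.

For almost every $\rho\in(\lambda,\frac12)$, the restriction of $v$ to the semicircle of
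radius $\rho$ around $(-\frac12,-1)$ is an $H^1$ loop based at $I_n$. Cutting off the
half-disc along the lines just found, we see that this loop is homotopic to $g$ on the
diameter. It is hence not contractible in $\SL(n)$. A loop in $\SL(n)$ that stays in
$\{\abs{Y-I_n}<1\}$ is contractible, by linear interpolation and normalization of the
determinant. Our loop therefore has length at least~$2$, and
\begin{equation*}
 \mathcal E(v)\ge\int_\lambda^{1/2}\frac4{\pi\rho}\,d\rho=\frac4\pi\log\frac1{2\lambda}.
\end{equation*}
This exceeds $T$ if $\lambda$ is small.
\end{proof}

The last estimate only uses that the boundary values equal $I_n$ at the ends of the
semicircles and form a noncontractible loop in between. It remains true, with $2\lambda$ in
place of $\lambda$, if $g$ is replaced by its interpolant on a sufficiently fine grid. For
$n\ge5$ and small $\lambda$, the discrete minimal energies thus stay away from the exact
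one, however far the grid is refined.

\begin{thebibliography}{99}

\bibitem{Bethuel} F.~Bethuel, \emph{The approximation problem for Sobolev maps between two
manifolds}, Acta Math. 167 (1991), 153--206.

\bibitem{Bott} R.~Bott, \emph{The stable homotopy of the classical groups}, Ann. of Math.
70 (1959), 313--337.

\bibitem{BPVS} P.~Bousquet, A.~C. Ponce and J.~Van Schaftingen, \emph{Density of bounded
maps in Sobolev spaces into complete manifolds}, Ann. Mat. Pura Appl. 196 (2017),
2261--2301; arXiv:1501.07136.

\bibitem{BPVSweak} P.~Bousquet, A.~C. Ponce and J.~Van Schaftingen, \emph{Weak
approximation by bounded Sobolev maps with values into complete manifolds},
arXiv:1701.07627.

\bibitem{GHSS} P.~Grohs, H.~Hardering, O.~Sander and M.~Sprecher, \emph{Projection-based
finite elements for nonlinear function spaces}, SIAM J. Numer. Anal. 57 (2019), 404--428.

\bibitem{HS} P.~Haj\l asz and A.~Schikorra, \emph{Lipschitz homotopy and density of
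Lipschitz mappings in Sobolev spaces}, Ann. Acad. Sci. Fenn. Math. 39 (2014), 593--604.

\bibitem{HL} F.~Hang and F.~Lin, \emph{Topology of Sobolev mappings.~II}, Acta Math. 191
(2003), 55--107.

\bibitem{Helein} F.~H\'elein, \emph{Harmonic maps, conservation laws and moving frames},
2nd ed., Cambridge University Press, 2002.

\bibitem{JS} P.~Jaap and O.~Sander, \emph{How to project onto $\SL(n)$}, arXiv:2501.19310.

\bibitem{MM} A.~Mainik and A.~Mielke, \emph{Global existence for rate-independent gradient
plasticity at finite strain}, J. Nonlinear Sci. 19 (2009), 221--248.

\bibitem{Morrey} C.~B. Morrey, \emph{The problem of Plateau on a Riemannian manifold},
Ann. of Math. 49 (1948), 807--851.

\bibitem{RSW} A.~Rosevear, S.~Sottile and W.~W.~Y. Wong, \emph{Geodesic motion on $\SL(n)$
with the Hilbert--Schmidt metric}, arXiv:2101.09266.

\bibitem{SU} R.~Schoen and K.~Uhlenbeck, \emph{Boundary regularity and the Dirichlet
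problem for harmonic maps}, J. Differential Geom. 18 (1983), 253--268.

\bibitem{Steenrod} N.~Steenrod, \emph{The topology of fibre bundles}, Princeton University
Press, 1951.

\bibitem{White} B.~White, \emph{Homotopy classes in Sobolev spaces and the existence of
energy minimizing maps}, Acta Math. 160 (1988), 1--17.

\bibitem{Widman} K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems},
Manuscripta Math. 5 (1971), 299--308.

\end{thebibliography}

\end{document}
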